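# The Smoothness Threshold for Quantile and Huber Regression Splines in a Partly Linear Model

Claude

*Autonomous unpublished manuscript*

Consider the model $Y=X^T\beta_0+g_0(T)+e$, where $T\in[0,1]^q$, $e$ is independent of $(X,T)$, and $g_0$ and $E(X\mid T=\cdot)$ have Hölder smoothness $r$ and $s$. He and Shi (1996) showed that the tensor-product B-spline quantile estimate of $\beta_0$ is asymptotically normal if $r=s>3q/2$. We determine how far this requirement can be lowered. We treat a class of convex losses that includes the quantile and Huber losses, a smooth error density, and nonrandom quasi-uniform knots giving $o(n/\log n)$ basis functions. Suitable knots give the usual normal limit if $r+2s>q$. The converse holds, under a uniform design, whenever an explicit constant $\kappa$ is nonzero, as it is for normal errors at every quantile but the median. If $r+2s\le q$, then no such knots give that limit uniformly over Hölder balls, and the best worst-case rate of the estimate is $n^{-(r+s)/(r+q)}$. For $r=s$ and $\kappa\ne0$ the threshold is thus $q/3$, whereas $r>q/4$ is known to suffice for least squares.

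*Key words and phrases:* B-spline, leverage, lower bound, M-estimator, partly linear model, regression quantile, undersmoothing.

## 1. INTRODUCTION

A partly linear model is useful because its linear coefficients can be estimated at the parametric rate even though the rest of the regression function cannot. This property has a price in smoothness, and the price may depend on the loss function used in fitting. Let $(T_i,X_i,Y_i)$, $1\le i\le n$, be a random sample from

$$Y=X^T\beta_0+g_0(T)+e,\qquad X=\zeta(T)+U,\qquad E(U\mid T)=0, \tag{1.1}$$

where $X\in R^p$, $T\in[0,1]^q$, and $e$ is independent of $(T,U)$. Let $r$ and $s$ be the degrees of smoothness of $g_0$ and $\zeta$.

He and Shi (1996) replaced $g_0$ by a tensor-product spline with $K$ coefficients and minimized a convex loss. With $r=s$ and about $n^{1/(2r+q)}$ knots per coordinate, they obtained root-$n$ normality of $\hat\beta$ for $r>3q/2$, or $r>q$ if the score is Lipschitz. They left open how much of their dimension-dependent smoothness requirements is due to the proofs and how much to the method. We take up this question for $\hat\beta$.

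For least squares, the bias of $\hat\beta$ is a product of two approximation errors and can be reduced by adding knots. Donald and Newey (1994) showed in this way that $r+s>q/2$ suffices. The results for quantile splines, which allow errors that depend on the covariates, require far fewer knots. The partly linear theory of Chao, Volgushev and Cheng (2017) needs $K=o(n^{1/4})$ and, for worst-case Hölder functions, $r>q$. The nonparametric theory of Cattaneo, Feng and Shigida (2024) needs $K^2/n\to0$ for splines.

A nonlinear score produces a second bias when parameters are numerous. Huber (1973) noticed this for asymmetric errors. Mammen (1989) analyzed it for smooth scores when the largest leverage is $o(n^{-1/3}(\log n)^{-2/3})$. For the unsmoothed quantile loss, it has been studied in fixed dimension by Franguridi, Gafarov and Wüthrich (2020), in one-way panels by Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026), and in two-way panels with $K\asymp n^{1/2}$ by Chiang, Galvao, Wei and Wu (2026). In those panel models the leading bias of the slope vanishes when errors and regressors are independent.

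We show that for splines this bias survives independence, and that it fixes the smoothness threshold. Under the conditions of Sections 2 and 3, with $M$ knot intervals per coordinate and a constant $\kappa\neq0$ determined by the loss and the error law, the worst-case bias of $\hat\beta$ has exact order

$$M^{-r-s}+M^{q-s}/n.$$

Some $M$ makes this $o(n^{-1/2})$ precisely when $r+2s>q$. At the critical point $r=s=q/3$, the relevant dimension is $K\asymp n^{3/4}$ and the leverages are of order $n^{-1/4}$. This is outside the range of the quantile spline results above and of Mammen's expansion.

Like Chiang and Wu (2026) and Chiang et al. (2026), we write the profile score in dual variables, center the regressors given the residuals, and finish by convexity (Pollard, 1991). Leave-one-out descriptions of the dual variables appear in El Karoui et al. (2013) and Gibbs, Cherian and Candès (2025). The difficulty here is that a mean of order $K/n$ must be computed, although the Bahadur remainder is of order $(K/n)^{3/4}$ and the fit does not split into independent blocks. We resolve it by showing that the randomness of the design makes the mean of this remainder nearly insensitive to the location of the deleted point.

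Section 2 defines the estimate. Section 3 gives its expansion and the sufficient conditions, and Section 4 gives the lower bounds. Section 5 contains examples and the limits of the results. All proofs are in the Appendix.

## 2. TENSOR-PRODUCT SPLINE M-ESTIMATES

Write $r=j+\gamma$ with $j\ge0$ an integer and $0<\gamma\le1$. Let $C_r$ be the Banach space of functions on $[0,1]^q$ whose derivatives up to order $j$ are continuous and whose $j$th derivatives are Hölder of order $\gamma$. Fix $r,s>0$ and $W_0>0$.

CONDITION 1. The $C_r$ norm of $g_0$ and the $C_s$ norm of each component of $\zeta$ are at most $W_0$.

Fix an integer $k\ge\max(2,r,s)$. Simple knots divide each coordinate interval into $M=M_n$ pieces, and hence divide the cube into $M^q$ *cells*. Let $\pi(t)=(B_1(t),\dots,B_K(t))^T$, $K=(M+k-1)^q$, be the normalized tensor-product B-splines of order $k$. For a convex function $\rho$, let $\hat\beta$ be the first component of any measurable minimizer of

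$$\sum_{i=1}^n\rho\big(Y_i-X_i^T\beta-\pi(T_i)^T\theta\big),\qquad(\beta,\theta)\in R^p\times R^K. \tag{2.1}$$

Denote the right derivative of $\rho$ by $\Psi$. The main examples are the quantile loss $\rho_\alpha(x)=|x|+(2\alpha-1)x$ and Huber's loss, for which $\Psi(x)=\max\{-c,\min(x,c)\}$.

Put $Q=E\pi(T)\pi(T)^T$, and let $\Pi$ be the projection onto the spline space in $L_2$ of the law of $T$. The two approximation errors and the *leverage function* are

$$R=g_0-\Pi g_0,\qquad\delta=\zeta-\Pi\zeta,\qquad\ell(t)=\pi(t)^TQ^{-1}\pi(t).$$

## 3. ASYMPTOTIC RESULTS

The law of $(T,U,e)$ is held fixed. The word "uniformly" refers to $\beta_0$ and to the pairs $(g_0,\zeta)$ allowed by Condition 1.

CONDITION 2. $T$ has a density $w$ with $0<\inf w\le\sup w<\infty$ on $[0,1]^q$.

CONDITION 3. $E(|U|^2\mid T)$ is bounded, and $\Sigma=EUU^T$ is nonsingular.

CONDITION 4. $\Psi$ is bounded and $E\Psi(e)=0$. On some open interval to which $e$ gives positive probability, $\Psi$ equals a nonzero constant.

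CONDITION 5. The error has a Lipschitz density $f$ that is differentiable $d\Psi$-almost everywhere, and $b=\int f\,d\Psi>0$.

For $\rho_\alpha$, Conditions 4 and 5 say that $P(e\le0)=\alpha$, $f$ is Lipschitz, $f(0)>0$, and $f'(0)$ exists. For Huber's loss, they say that $E\Psi(e)=0$, $f$ is Lipschitz, and $0<P(|e|<c)<1$. No moment of $e$ is needed.

CONDITION 6. The knots are nonrandom, and their spacings lie between two fixed positive multiples of $1/M_n$. Moreover, $M_n\to\infty$ and $M_n^q\log n/n\to0$.

This is the growth condition used by Huang (2003) for least squares splines. Let $\sigma^2=E\Psi^2(e)/b^2$ and $\bar\Psi(x)=\{\Psi(x-)+\Psi(x)\}/2$, and define

$$\kappa=-\frac1{b^2}\int\bar\Psi f\,d\Psi-\frac{\sigma^2}{2b}\int f'\,d\Psi,\qquad d_n=M_n^{-r-s}+\frac{M_n^{q-s}}n. \tag{3.1}$$

THEOREM 3.1. *Under Conditions 1–6, uniformly,*

$$\hat\beta-\beta_0=\Sigma^{-1}\Big\{\frac1{nb}\sum_{i=1}^nU_i\Psi(e_i)+\Delta_n\Big\}+o_p(n^{-1/2}+d_n), \tag{3.2}$$

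*where*

$$\Delta_n=E\{\delta(T)R(T)\}+\frac\kappa nE\{\delta(T)\ell(T)\}=O(d_n). \tag{3.3}$$

The second term of (3.3) has a simple origin. Fitting many parameters shifts the mean score at $t$ as if $\kappa\ell(t)/n$ had been added to $g_0$. On each cell, $\ell$ has degree $2k-2$ in each variable, so the spline cannot absorb this shift. What is left over is attributed to $X$ through $\delta$.

THEOREM 3.2. *Assume Conditions 1–6. Then*

$$\sqrt n(\hat\beta-\beta_0)\to N(0,\sigma^2\Sigma^{-1}) \tag{3.4}$$

*in distribution, uniformly, in each of the following cases:*

(a) $r+2s>q$ *and* $M_n\asymp n^{1/(r+q)}$;

(b) $s>q/2$ *and* $M_n\asymp n^{1/(2r+q)}$.

*If $r+2s\le q$ and $M_n\asymp n^{1/(r+q)}$, then $\hat\beta-\beta_0=O_p(n^{-(r+s)/(r+q)})$ uniformly.*

*Remark.* For $r=s$, part (b) lowers $3q/2$ to $q/2$ with the knots of He and Shi (1996). Part (a) lowers it to $q/3$ by undersmoothing.

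## 4. LOWER BOUNDS

The next theorem shows that the bound $d_n$ is attained.

THEOREM 4.1. *Let $p=1$, let $T$ be uniform on $[0,1]^q$, and assume Conditions 3–6. Suppose that $\kappa\ne0$ or $M_n^{r+q}=O(n)$.*

(a) *If $\liminf\sqrt n\,d_n>0$, there are $c>0$ and a sequence of pairs $(g_0,\zeta)$ satisfying Condition 1 along which*

$$\liminf_{n\to\infty}P(\hat\beta-\beta_0\ge cd_n)>1/2.$$

(b) *If $\sqrt n\,d_n\to\infty$, then for every positive sequence $c_n=o(d_n)$ there is a fixed pair $(g_0,\zeta)$ satisfying Condition 1 such that $|\hat\beta-\beta_0|/c_n\to\infty$ in probability along a subsequence.*

*In both parts one can take $E\zeta(T)=0$.*

COROLLARY 4.1. *Let $p=1$, let $T$ be uniform, and assume Conditions 3–5. Consider knot sequences satisfying Condition 6.*

(a) *If $\kappa\ne0$, some knot sequence gives (3.4) uniformly if and only if $r+2s>q$. For $r+2s\le q$, the best uniform rate of $\hat\beta$ is $n^{-(r+s)/(r+q)}$. For $r+2s<q$, every knot sequence fails to give root-$n$ consistency in some fixed model.*

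(b) *Whatever the value of $\kappa$, the choice $M_n\asymp n^{1/(2r+q)}$ gives (3.4) uniformly if and only if $s>q/2$.*

The assumption $\kappa\ne0$ cannot be dropped from part (a). An odd score and a symmetric error law give $\kappa=0$, and Huber's estimate then works over the same range as least squares.

THEOREM 4.2. *Assume Conditions 1–6 with $r=s$. Let $\Psi$ be odd and Lipschitz, and let $f$ be even. If $M_n^{-2r}=o(n^{-1/2})$, then (3.4) holds uniformly. Such knots exist whenever $r>q/4$.*

## 5. EXAMPLES AND DISCUSSION

5.1. *The Constant $\kappa$.* For the quantile loss, (3.1) becomes

$$\kappa=\frac{1-2\alpha}{2f(0)}-\frac{\alpha(1-\alpha)f'(0)}{2f(0)^3}.$$

At the median, $\kappa\neq0$ exactly when $f'(0)\ne0$. For Huber's loss, $E\Psi(e)=0$ gives

$$\kappa=\frac{c\{P(e>c)-P(e<-c)\}}{b^2}-\frac{\sigma^2\{f(c)-f(-c)\}}{2b}.$$

Suppose that $e+z$ is standard normal, where $z=\Phi^{-1}(\alpha)>0$, and use $\rho_\alpha$. Then $\kappa=-zD(z)/\{2\varphi(z)^2\}$, where

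$$D(z)=\frac{\{2\Phi(z)-1\}\varphi(z)}z-\Phi(z)\{1-\Phi(z)\}.$$

We have $D(\infty)=0$ and $D'(z)=\varphi(z)\{2z\varphi(z)-2\Phi(z)+1\}/z^2<0$, so $D>0$. By symmetry, $\kappa\ne0$ for every $\alpha\ne1/2$.

Thus, with normal errors and $q/4<r=s<q/3$, no knots satisfying Condition 6 make the upper quartile estimate root-$n$ consistent in all models. In this range the least squares result of Donald and Newey (1994) applies. The obstruction therefore belongs to the estimate (2.1), not to the estimation problem.

5.2. *One Model for All Numbers of Knots.* The unfavorable model in Theorem 4.1 depends on the knot sequence. For multilinear splines on uniform knots, a single polynomial model serves for all $M_n$.

Take $k=r=s=2$, $p=1$, $T$ uniform, $\kappa\ne0$, $\zeta(t)=t_1^2-1/3$ and $g_0(t)=\operatorname{sign}(\kappa)t_1^2$. If $x$ is the fractional part of $Mt_1$, then $\delta=M^{-2}(x^2-x+1/6)$. The univariate Gram matrix has eigenvalues at most $1/M$, so the coefficient of $x^2$ in the univariate leverage function is at least $2M$. Hence

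$$|\Delta_n|\ge\frac{M^{-4}}{180}+\frac{|\kappa|M^{q-2}}{90n}.$$

For $q\ge7$, Theorem 3.1 gives $\sqrt n|\hat\beta-\beta_0|\to\infty$ in probability for every $M_n$ satisfying Condition 6.

5.3. *Scope.* Conditions 4 and 5 restrict the loss and the error density more than He and Shi (1996) do. We do not treat data-driven knots or dimensions $K$ of order $n/\log n$ and above, and we do not address their conjecture about the function estimate. On the boundary $r+2s=q$, only the failure of uniform normality is proved. The exact threshold when $\kappa=0$, which includes median regression with symmetric errors, is not determined here.

## APPENDIX: PROOFS OF MAIN RESULTS

Constants $c,C$ may change from line to line, and $n$ is taken large. We write $|\cdot|_\infty$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2,\|\cdot\|_4$ for moment norms. Put

$$\pi_i=\pi(T_i),\qquad m=n/K,\qquad a=M^{-r}+m^{-1}+n^{-1/2},\qquad L=\log(1/a).$$

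Thus $a\to0$ and $m/\log n\to\infty$.

We use four standard properties of B-splines on quasi-uniform knots (Schumaker, 1981, Chapters 4, 6 and 12).

* The $B_j$ are nonnegative and sum to one. Each is supported on a box of at most $k^q$ cells.
* The coefficients of a spline that are active on a cell are bounded by $C$ times its supremum there.
* Under Condition 2, the eigenvalues of $KQ$ lie in $[c,C]$.
* A function of unit $C_r$ norm, $r\le k$, is within $CM^{-r}$ of a spline in supremum norm.

Following the band matrix argument of Demko, Moss and Smith (1984), write $KQ=C(I-A)$, where $A$ has spectral norm at most a fixed $\varrho<1$. A row of $A^l$ has at most $(2kl+1)^q$ nonzero entries, each of size at most $\varrho^l$. Summing over $l$ gives $|Q^{-1}|_\infty\le CK$. Hence $\Pi$ is bounded in supremum norm, and

$$|(nbQ)^{-1}|_\infty\le C/m,\qquad|R|\le CM^{-r},\qquad|\delta|\le CM^{-s},\qquad0\le\ell\le CK. \tag{6.1}$$

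In particular, $\Delta_n=O(d_n)$.

Let $J=(\Psi(-\infty),\Psi(\infty))$ and $\psi^*=\sup|\Psi|$. For $z\in J$ put $x(z)=\inf\{x:\Psi(x)\ge z\}$. Then $z\in\partial\rho(x(z))$, and $x(\cdot)$ carries the measures $dz$ and $z\,dz$ to $d\Psi$ and $\bar\Psi\,d\Psi$. If $F$ is the distribution function of $e$, then

$$\lambda(u):=E\Psi(e-u)=\Psi(\infty)-\int_JF(x(z)+u)\,dz.$$

Thus $\lambda(0)=0$, $\lambda'$ is bounded, and $|\lambda'(u)+b|\le C|u|$.

The lemmas below concern a fit without $X$. Call an array of i.i.d. pairs $(T_i,y_i)$, $i\le n$, *regular with shift $\mu=\mu_n$* if $T_i$ has density $w$, the conditional density of $y_i$ is bounded by $\sup f$, and its conditional distribution function satisfies

$$\sup_{x,t}|F_n(x\mid t)-F(x)+f(x)\mu(t)|=o(a),\qquad\sup_t|\mu(t)|=O(a). \tag{6.2}$$

Adding to $y_i$ a function of $T_i$ of size $O(a)$ preserves regularity and adds that function to the shift. For a regular array, uniformly in $t,u,u'$,

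$$E\{\Psi(y-u)\mid T=t\}=\lambda(u)+O(a),\qquad E\{|\Psi(y-u)-\Psi(y-u')|\mid T=t\}\le C|u-u'|. \tag{6.3}$$

Lemmas 6.1–6.5 hold for every regular array, and equally with $n-1$ observations.

Let $\Theta=[-\eta,\eta]^K$, where $\eta\le1$ is a small constant to be chosen. Let $|\theta|_j$ be the largest $|\theta_l|$ over the at most $(2k-1)^q$ indices with $B_lB_j\not\equiv0$. Put

$$S(\theta)=\sum_i\pi_i\Psi(y_i-\pi_i^T\theta).$$

Call $(\theta,\psi)\in\Theta\times R^n$ *compatible* if $\psi_i\in\partial\rho(y_i+h_i-\pi_i^T\theta)$ for some numbers $|h_i|\le a$.

LEMMA 6.1. *There are random variables $\Xi_j\ge a$ and an event $G$, all determined by the array, with $\max_j\|\Xi_j\|_4\le CaL$, $P(G^c)\le n^{-8}$, and $\max_j\Xi_j\le a+C(\log n)/m$ on $G$, such that the following holds. For every $j$, $|S_j(0)|\le Cm(\Xi_j^{1/2}+\Xi_j)$, and any two compatible pairs satisfy*

$$\Big|\sum_iB_j(T_i)(\psi_i-\psi_i')+nb\{Q(\theta-\theta')\}_j\Big|\le Cm\Big\{(|\theta|_j+|\theta'|_j)|\theta-\theta'|_j+(\Xi_j|\theta-\theta'|_j)^{1/2}+\Xi_j\Big\}. \tag{6.4}$$

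*The constants do not depend on $\eta$.*

*Proof.* Let $\nu_j=S_j-ES_j$, and consider the grid $aZ^K\cap[-3,3]^K$. By (6.3), $\nu_j(\theta)-\nu_j(\theta')$ is a sum of independent bounded terms with total variance at most $Cm|\theta-\theta'|_j$. For a large constant $C_1$, let $\xi_j$ be the least number $\ge1$ such that

$$|\nu_j(0)|\le C_1\{(m\xi_j)^{1/2}+\xi_j\},\qquad|\nu_j(\theta)-\nu_j(\theta')|\le C_1\{(m|\theta-\theta'|_j\,\xi_j)^{1/2}+\xi_j\}$$

for all grid points. Since $\nu_j$ depends on boundedly many coordinates, these are at most $a^{-C}$ distinct inequalities. Bernstein's inequality gives $P(\xi_j>x)\le a^{-C}e^{-x}$. Take $\Xi_j=a+\xi_j/m$ and $G=\{\max_j\xi_j\le C_2\log n\}$ with $C_2$ large. The claims on $\Xi_j$ and $G$ follow, and so does the bound on $S_j(0)$, because $ES_j(0)=O(ma)$.

Given a compatible pair, choose grid points with $\theta+a<\theta^+\le\theta+2a$ and $\theta-2a\le\theta^-<\theta-a$ in every coordinate. The B-splines form a nonnegative partition of unity, so

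$$S_j(\theta^+)\le\sum_iB_j(T_i)\psi_i\le S_j(\theta^-).$$

By (6.3), $ES_j(\theta^\pm)=nE\{B_j(T)\lambda(\pi(T)^T\theta)\}+O(ma)$. Apply these facts to both pairs. Bound the centered parts by the definition of $\xi_j$, and the means by

$$|\lambda(u)-\lambda(u')+b(u-u')|\le C(|u|+|u'|)|u-u'|.$$

This gives (6.4). ∎

For $|v|_\infty\le\psi^*$, let $\hat\theta(v)$ be the minimizer of least Euclidean norm of

$$\sum_i\rho(y_i-\pi_i^T\theta)-v^T\theta,\qquad\theta\in\Theta. \tag{6.5}$$

Its linear approximation is $\tilde\theta(v)=(nbQ)^{-1}\{S(0)+v\}$. A *variant* of (6.5) is obtained by choosing any such $v$, changing each $y_i$ by at most $a$, and deleting at most one observation.

LEMMA 6.2. *The following hold if $\eta$ is small enough.*

(a) *There are constants $\eta_n\to0$, $\eta_n>0$, such that, on $G$, every minimizer of every variant satisfies $|\theta|_\infty\le\eta_n$ and also minimizes over $R^K$. Any two such minimizers, for the same or different variants, differ by at most $Ca\log n$ in maximum norm.*

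(b) *Uniformly in $j$ and nonrandom $v$,*

$$\|\hat\theta_j(v)\|_4\le C(aL)^{1/2},\qquad\|\hat\theta_j(v)-\tilde\theta_j(v)\|_2\le C(aL)^{3/4}.$$

*Proof.* (a) For a given variant, consider the set-valued map

$$\theta\mapsto\theta+(nbQ)^{-1}\Big(\sum\pi_i\psi_i+v\Big),$$

where the sum is over the retained observations and the $\psi_i$ range over the subgradients at their residuals. It has a closed graph and nonempty compact convex values. Use (6.1) and (6.4) with $\theta'=0$ and $\psi_i'=\Psi(y_i)$. On $G$, every value of the map at $\theta\in\Theta$ has maximum norm at most $C|\theta|_\infty^2+o(1)$, with a nonrandom $o(1)$.

If $C\eta\le1/4$, the map sends $\Theta$ into itself, and Kakutani's theorem gives a fixed point. Fixed points are exactly the minimizers over $R^K$ that lie in $\Theta$. Hence every minimizer over $\Theta$ is a fixed point and satisfies $|\theta|_\infty\le|\theta|_\infty/4+o(1)$.

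Each such minimizer belongs to a compatible pair with $|\sum_{i\le n}\pi_i\psi_i|_\infty\le2\psi^*$. By (6.4), the distance $D$ between two of them satisfies

$$D\le C\{\eta D+(Da\log n)^{1/2}+a\log n\}.$$

For small $\eta$, this gives $D\le Ca\log n$.

(b) A direct fourth moment calculation gives $\|S_j(0)\|_4\le C(m^{1/2}+ma)$. Hence $\|\tilde\theta_j\|_4\le Ca^{1/2}$, by (6.1) and Minkowski's inequality. On $G$, the first-order condition gives

$$\hat\theta-\tilde\theta=(nbQ)^{-1}\Big[\sum_i\pi_i\{\psi_i-\Psi(y_i)\}+nbQ\hat\theta\Big],$$

and (6.4) bounds the coordinates of the bracket. Put $D_4=\max_j\|\hat\theta_j\|_4$. Since $|\hat\theta|_j\le\eta$,

$$D_4\le C\{\eta D_4+(aL)^{1/2}+n^{-2}\},$$

where the last term accounts for $G^c$. Thus $D_4\le C(aL)^{1/2}$ for small $\eta$. Taking second moments in the same identity gives

$$\|\hat\theta_j-\tilde\theta_j\|_2\le C\{D_4^2+(aLD_4)^{1/2}+aL+n^{-2}\}\le C(aL)^{3/4}.\qquad∎$$

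The remainder in (b) is larger than the bias we seek. The next lemma supplies the missing precision. Define

$$\gamma(t,z)=E\{\hat\theta(z\pi(t))-\tilde\theta(z\pi(t))\},\qquad z\in J.$$

LEMMA 6.3. *For small $\eta$, $|\gamma(t,z)-\gamma(t',z)|_\infty=o(a)$, uniformly over $z\in J$ and over $t,t'$ in a common closed cell.*

*Proof.* By Condition 4, for small $\eta$ there is a closed interval $I$ with $P(e\in I)>0$ such that $\Psi=\psi_0\ne0$ within distance $2\eta$ of $I$. Mark the indices $i$ for which $T_i$ lies in the given cell and $y_i\in I$. By (6.2), $P(y\in I\mid T)\ge c$. The number $N$ of marked indices is therefore binomial with success probability at least $c/K$.

Condition on the marked set and on all unmarked observations, and rescale the cell to the unit cube. The marked $T_i$ are then i.i.d. with density at least $c$. For a marked index and $\theta\in\Theta$,

$$\rho(y_i-\pi_i^T\theta)=\rho(y_i)-\psi_0\pi_i^T\theta,\qquad\Psi(y_i)=\psi_0.$$

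Consequently $\hat\theta(z\pi(t))$ and $\tilde\theta(z\pi(t))$ depend on $t$ and the marked observations only through $z\pi(t)+\psi_0\sum_{\rm marked}\pi_i$.

Let $\mathbf p(t)$ be the vector of the $k_0=k^q-1$ nonconstant monomials of degree less than $k$ in each rescaled variable. Since $k\ge2$, $\pi$ is continuous, and so is an affine function of $\mathbf p$ on the closed cell. The dependence is therefore through

$$W_t=\sum_{\rm marked}\mathbf p(T_i)+(z/\psi_0)\mathbf p(t).$$

Changing $t$ to $t'$ translates $W_t$ by a bounded vector.

We bound the effect of this translation in the Hellinger distance, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The splitting device that we use is familiar from central limit theorems in total variation; see Bally and Caramellino (2016).

The first partial derivatives of $\mathbf p$ at interior points span $R^{k_0}$, since no nontrivial combination of the monomials is constant. Hence $(t^1,\dots,t^{k_0})\mapsto\sum_l\mathbf p(t^l)$ has surjective derivative at some interior point. By the implicit function theorem, the law of a sum of $k_0$ marked terms dominates a fixed multiple of Lebesgue measure on a fixed ball. It is thus a mixture that gives weight $c_0>0$ to a density $\varphi_0$ with smooth, compactly supported square root. Neither $c_0$ nor $\varphi_0$ depends on $n$ or the cell.

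Divide the marked terms into $\lfloor N/k_0\rfloor$ blocks and a remainder. The number $N'$ of blocks drawn from $\varphi_0$ is binomial with parameters $\lfloor N/k_0\rfloor$ and $c_0$. If $N'\ge1$, the sum of those blocks has Fisher information for location at most $C/N'$, because its score is the conditional mean of the average of the individual scores. A bounded translation therefore changes its law by $H^2\le C/(N'+1)$. This bound is trivial for $N'=0$.

Adding independent terms does not increase $H$, and $H^2$ is jointly convex. Apply $E\{1+\mathrm{Bin}(l,c)\}^{-1}\le\{(l+1)c\}^{-1}$ to $N'$ and then to $N$. It follows that the joint laws of the conditioning variables and $W_t$, for $t$ and $t'$, satisfy $H^2\le C/m$.

By the Cauchy–Schwarz inequality, any function $g$ satisfies

$$|E_Pg-E_{P'}g|\le H(P,P')\{(E_Pg^2)^{1/2}+(E_{P'}g^2)^{1/2}\}.$$

Take $g=\hat\theta_j-\tilde\theta_j$. Lemma 6.2(b) gives the bound $Cm^{-1/2}(aL)^{3/4}=o(a)$. ∎

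Fix $\eta$ from now on. The optimality condition for $\hat\theta=\hat\theta(0)$ provides *dual variables* $\hat\psi_i\in\partial\rho(y_i-\pi_i^T\hat\theta)$ with

$$\sum_i\hat\psi_i\pi_i^T(\theta-\hat\theta)\le0\quad\text{for all }\theta\in\Theta. \tag{6.6}$$

Choose the vector $\hat\psi$ of least norm. On $G$ we have $\sum_i\hat\psi_i\pi_i=0$. In the next two lemmas, $h=h_n$ is a nonrandom function with $|h|\le1$ and $Eh(T)\pi(T)=0$, and

$$A_n=bE\big[h(T)\{\mu(T)+\kappa\ell(T)/n\}\big].$$

LEMMA 6.4. $E\{h(T_i)\hat\psi_i\}=A_n+o(a)$.

*Proof.* Take $i=n$. Let $\hat\theta^-(v)$ solve (6.5) for the first $n-1$ observations, and put $u(t,z)=\pi(t)^T\hat\theta^-(z\pi(t))$.

By (6.6), $\hat\theta$ solves that reduced problem with $v=\hat\psi_n\pi_n$. Adding the optimality inequalities for $v=\hat\psi_n\pi_n$ and $v=z\pi_n$ gives

$$(\hat\psi_n-z)\{\pi_n^T\hat\theta-u(T_n,z)\}\ge0.$$

Monotonicity of $\partial\rho$ gives $(\hat\psi_n-z)\{y_n-\pi_n^T\hat\theta-x(z)\}\ge0$. Hence

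$$(\hat\psi_n-z)\{y_n-x(z)-u(T_n,z)\}\ge0.$$

Since $y_n$ has a conditional density, the events $\{\hat\psi_n<z\}$ and $\{y_n\le x(z)+u(T_n,z)\}$ agree outside a set of $P\times dz$ measure zero. Integration over $z$ yields the exact identity

$$E(\hat\psi_n\mid T_n=t)=\Psi(\infty)-\int_JEF_n\big(x(z)+u(t,z)\mid t\big)\,dz. \tag{6.7}$$

In the rest of this proof, $\tilde\theta$ and $\gamma$ refer to the reduced sample. Since $\Psi^2$ has bounded variation, (6.2) gives $E\{\Psi^2(y)\mid T=t\}\to E\Psi^2(e)$ uniformly in $t$. Thus $\pi(t)^T\tilde\theta(z\pi(t))$ has mean $O(a)$ and variance $\sigma^2\ell(t)/n+o(a)$. By Lemma 6.2(b), uniformly in $t$ and $z$,

$$Eu^2=\sigma^2\ell(t)/n+o(a)=O(a),\qquad Eu^4=O(a^2L^2)=o(a). \tag{6.8}$$

Expand $F(x(z)+u)$ to second order. For almost every $z$, the remainder divided by $u^2$ is bounded by a common constant and tends to zero with $u$. Split at $|u|=\varepsilon$, use (6.8), and let $\varepsilon\to0$ by dominated convergence. The expected remainder, integrated over $J$, is then $o(a)$. So (6.2), (6.7) and $\lambda(0)=0$ give, uniformly in $t$,

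$$E(\hat\psi_n\mid T_n=t)=b\mu(t)-\int_J\Big\{f(x(z))Eu+\tfrac12f'(x(z))Eu^2\Big\}dz+o(a). \tag{6.9}$$

It remains to integrate

$$Eu(t,z)=\pi(t)^TE\tilde\theta(0)+\frac{z\ell(t)}{(n-1)b}+\pi(t)^T\gamma(t,z)$$

against $hw$. The first term is a spline and contributes zero. For the third, choose a point $t^j$ in the support of each $B_j$. Since $\int hB_jw=0$,

$$\int h(t)\pi(t)^T\gamma(t,z)w(t)\,dt=\sum_j\int h(t)B_j(t)\{\gamma_j(t,z)-\gamma_j(t^j,z)\}w(t)\,dt.$$

Any point in the support of $B_j$ is joined to $t^j$ by a chain of boundedly many closed cells. By Lemma 6.3 and $\sum_jB_j=1$, the last display is $o(a)$. Only the second term remains. Substituting it and (6.8) into (6.9) produces the two parts of $\kappa$ in (3.1). ∎

For real $u$, define the convex function

$$V(u)=\min_{\theta\in\Theta}\sum_i\rho\big(y_i+uh(T_i)-\pi_i^T\theta\big).$$

LEMMA 6.5. *For $|u|\le a$, $\operatorname{Var}\{V(u)-V(0)\}\le Cna^2\log^2n$. Moreover,*

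$$\frac1n\sum_ih(T_i)\hat\psi_i=A_n+o_p(a+n^{-1/2}\log^2n).$$

*Proof.* Let $V_i$ be $V$ with observation $i$ deleted. Then $V(u)-V_i(u)$ lies between the values of $\rho(y_i+uh(T_i)-\pi_i^T\theta)$ at a full-sample minimizer and at a deleted-sample minimizer. The loss is Lipschitz. By Lemma 6.2(a),

$$|\{V(u)-V(0)\}-\{V_i(u)-V_i(0)\}|$$

is at most $Ca\log n$ on $G$, and it is at most $C$ everywhere. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$ whenever $Z_i$ does not involve observation $i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). This proves the variance bound.

By (6.6), the sum $\sum_ih(T_i)\hat\psi_i$, computed from the responses $y_i+uh(T_i)$, is a subgradient of $V$ at $u$. For every sequence $|u|\le a$, those responses are regular with shift $\mu+uh$. Lemma 6.4 therefore holds uniformly in such $u$, and integration gives

$$E\{V(u)-V(0)\}=nu\{A_n+O(|u|)+o(a)\}.$$

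Fix $\varepsilon\in(0,1)$ and take $u=\pm\varepsilon a$. By the variance bound,

$$\frac{V(u)-V(0)}{nu}=A_n+O(\varepsilon a)+o(a)+O_p(\varepsilon^{-1}n^{-1/2}\log n).$$

By convexity, $n^{-1}\sum_ih(T_i)\hat\psi_i$ lies between these two quotients. Since $\varepsilon$ is arbitrary, the result follows. ∎

*Proof of Theorem 3.1.* It suffices to treat an arbitrary sequence of models satisfying Condition 1. Put $\tau_n=n^{-1/2}+d_n$, and note that $\tau_n=O(a)$. Fix $\omega\in R^p$, let $\beta=\beta_0+\tau_n\omega$, and set

$$y_i=e_i+R(T_i)-\tau_n\omega^T\{\delta(T_i)+U_i\}.$$

Taylor's formula, Condition 3 and the Lipschitz property of $f$ show that this array is regular with shift $R$. The $y_i$ differ from $Y_i-X_i^T\beta$ by a spline in $T_i$. Hence, on $G$, the criterion (2.1) minimized over $\theta$ has at $\beta$ the subgradient

$$-\sum_iX_i\hat\psi_i=-\sum_i\delta(T_i)\hat\psi_i-\sum_iU_i\hat\psi_i. \tag{6.10}$$

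For the first sum, apply Lemma 6.5 to the components of $\delta/(CM^{-s})$. We have $M^{-s}a=O(\tau_n)$. Also $M^{-s}n^{-1/2}\log^2n=O(\tau_n)$. This is clear if $M^s\ge\log^2n$, and otherwise $d_n$ exceeds a negative power of $\log n$. Therefore

$$\frac1n\sum_i\delta(T_i)\hat\psi_i=b\Delta_n+o_p(\tau_n). \tag{6.11}$$

For the second sum, write $y=e-\chi(T)-\tau_n\omega^TU$, where $\chi=\tau_n\omega^T\delta-R$ tends to zero uniformly. Since $E(U\mid T)=0$, dominated convergence gives

$$EU\Psi(y)=EU\{\lambda(\chi+\tau_n\omega^TU)-\lambda(\chi)\}=-b\tau_n\Sigma\omega+o(\tau_n).$$

It also gives $E|U|^2\{\Psi(y)-\Psi(e)\}^2\to0$. Thus

$$\frac1n\sum_iU_i\Psi(y_i)=\frac1n\sum_iU_i\Psi(e_i)-b\tau_n\Sigma\omega+o_p(\tau_n). \tag{6.12}$$

We now replace $\Psi(y_i)$ by $\hat\psi_i$. On $G$, $|\hat\psi_i-\Psi(y_i)|\le D_n(y_i)$, where

$$D_n(x)=\Psi(x+2\eta_n)-\Psi(x-2\eta_n).$$

This function is bounded and has integral $O(\eta_n)$. Let $\bar U_i=E(U_i\mid T_i,y_i)$. Given all the $(T_i,y_i)$, the vectors $U_i-\bar U_i$ are independent and centered, while $G$ and $\hat\psi$ are fixed. Hence

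$$E\Big|1_G\sum_i(U_i-\bar U_i)\{\hat\psi_i-\Psi(y_i)\}\Big|^2\le nE|U|^2D_n(y)^2=O(n\eta_n).$$

Moreover, because $f$ is Lipschitz and $E(U\mid T)=0$,

$$E|\bar U|D_n(y)=E\int\big|E\{Uf(x+\chi+\tau_n\omega^TU)\mid T\}\big|\,D_n(x)\,dx=O(\tau_n\eta_n).$$

These two bounds show that (6.12) holds with $\hat\psi_i$ in place of $\Psi(y_i)$.

Consequently, for each fixed $\omega$, the subgradient (6.10) divided by $n\tau_n$ equals $b\Sigma(\omega-\omega_n)+o_p(1)$, where

$$\omega_n=\tau_n^{-1}\Sigma^{-1}\Big\{\frac1{nb}\sum_iU_i\Psi(e_i)+\Delta_n\Big\}=O_p(1).$$

Let $\hat\omega=(\hat\beta-\beta_0)/\tau_n$ and fix a small $\varepsilon>0$. Choose a ball containing $\omega_n$ with probability at least $1-\varepsilon$, and a finite $\varepsilon^2$-net of its $\varepsilon$-neighborhood. The approximation of the subgradient holds simultaneously on this net.

Suppose that $\omega_n$ is in the ball and $|\hat\omega-\omega_n|>2\varepsilon$. Let $\mathbf u$ be the unit vector from $\omega_n$ toward $\hat\omega$, and choose a net point $\omega$ within $\varepsilon^2$ of $\omega_n+\varepsilon\mathbf u$. The normalized subgradient there is $\varepsilon b\Sigma\mathbf u+O(\varepsilon^2)+o_p(1)$. The unit vector from $\omega$ toward $\hat\omega$ is $\mathbf u+O(\varepsilon)$. For small $\varepsilon$, their inner product is positive outside an event of vanishing probability, which contradicts the minimality of $\hat\omega$. Hence $\hat\omega-\omega_n=o_p(1)$, which is (3.2). ∎

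*Proof of Theorem 3.2.* If $M_n\asymp n^{1/(r+q)}$, then $d_n\asymp n^{-(r+s)/(r+q)}$, which is $o(n^{-1/2})$ exactly when $r+2s>q$. If $M_n\asymp n^{1/(2r+q)}$, then $d_n\asymp n^{-(r+s)/(2r+q)}$, which is $o(n^{-1/2})$ exactly when $s>q/2$. Apply Theorem 3.1 and the central limit theorem. The sum in (3.2) does not depend on $(\beta_0,g_0,\zeta)$, so the conclusions are uniform. ∎

*Proof of Theorem 4.1.* Take a nonzero, nonnegative $C^\infty$ function $\phi_0$ with compact support in $(0,1)$, and let $\phi=\phi_0^{(2k-2)}$. On each knot interval of the first coordinate, let $x\in[0,1]$ be the rescaled variable and set $h_n(t)=\phi(x)$. The $C_r$ norm of $M^{-r}h_n$ and the $C_s$ norm of $M^{-s}h_n$ are bounded. Since $2k-2\ge k$, $\phi$ is orthogonal to all polynomials of degree less than $k$. Hence

$$\Pi h_n=0,\qquad Eh_n(T)=0,\qquad Eh_n(T)^2=\int\phi^2>0.$$

Because $T$ is uniform, $\ell(t)=\prod_l\ell_l(t_l)$, where the univariate leverage functions have integral $M+k-1$. On a knot interval, $\ell_1$ is a polynomial in $x$ of degree at most $2k-2$. Its coefficient of $x^{2k-2}$ is $\mathbf a^TQ_1^{-1}\mathbf a$. Here $Q_1$ is the univariate Gram matrix, and $\mathbf a$ lists the coefficients of $x^{k-1}$ in the univariate B-splines.

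On this interval, $x^{k-1}$ is a combination of the $k$ active B-splines with bounded coefficients. Comparing leading terms gives $|\mathbf a|\ge c$, so $\mathbf a^TQ_1^{-1}\mathbf a\ge cM$. Integrating by parts $2k-2$ times gives $\int_0^1\phi\,\ell_1\,dx\ge cM$ on every interval. Therefore

$$E\{h_n(T)\ell(T)\}\ge cM^q.$$

Choose a small constant $\varepsilon\ne0$ with $\varepsilon\kappa\ge0$, and put $g_0=\varepsilon M^{-r}h_n$ and $\zeta=\varepsilon M^{-s}h_n$. Condition 1 holds, and

$$\Delta_n\ge c\big(M^{-r-s}+|\kappa|M^{q-s}/n\big)\ge c'd_n. \tag{6.13}$$

The last step uses $\kappa\ne0$ or $M^{r+q}=O(n)$.

In part (a), the remainder in (3.2) is $o_p(d_n)$. Thus

$$P\Big(\hat\beta-\beta_0\ge\frac{c'd_n}{2\Sigma}\Big)\ge P\Big(\frac1{nb}\sum_iU_i\Psi(e_i)\ge-\frac{c'd_n}4\Big)-o(1).$$

By the central limit theorem, the right side has lower limit greater than $1/2$.

In part (b), Theorem 3.1 gives $\hat\beta-\beta_0-\Delta_n/\Sigma=o_p(d_n)$ uniformly. We may therefore enlarge $c_n$, keeping $c_n=o(d_n)$, so that this difference is $O_p(c_n)$ in every model.

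Suppose that $\Delta_n/c_n$ were bounded for each fixed pair satisfying Condition 1 and $E\zeta(T)=0$. The second term of (3.3) is a continuous linear functional of $\zeta$, and the first is a continuous bilinear form in $(g_0,\zeta)$. Taking $g_0=0$ and then subtracting shows that each term, divided by $c_n$, is pointwise bounded. By homogeneity this holds on all of $C_r$ and the mean-zero subspace of $C_s$. The uniform boundedness principle, applied twice for the bilinear form, then gives $\Delta_n=O(c_n)$ uniformly over these pairs. This contradicts (6.13). So some fixed pair has $|\Delta_n|/c_n\to\infty$ along a subsequence, which proves (b). ∎

*Proof of Corollary 4.1.* If $r+2s\le q$, then $s<q$. Considering $M_n\le n^{1/(r+q)}$ and $M_n>n^{1/(r+q)}$ separately gives

$$d_n\ge n^{-(r+s)/(r+q)}\ge n^{-1/2}.$$

Part (a) follows from Theorems 3.2 and 4.1, with $c_n=n^{-1/2}$ for its last assertion. In part (b), $M_n^{r+q}=O(n)$ and $d_n\asymp n^{-(r+s)/(2r+q)}$, so the same theorems apply. ∎

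*Proof of Theorem 4.2.* Repeat the proof of Theorem 3.1 with $\tau_n=n^{-1/2}$ and with zero in place of $\Delta_n$. Only (6.11) needs a new argument. We must show that $\sum_i\delta(T_i)\hat\psi_i=o_p(\sqrt n)$.

Let $\psi,\psi'$ be the dual vectors for two response vectors $y,y'$, with minimizers $\theta,\theta'$. Since $\Psi$ is monotone and Lipschitz,

$$|\psi-\psi'|^2\le C\sum_i(\psi_i-\psi_i')\{y_i-y_i'-\pi_i^T(\theta-\theta')\}\le C(\psi-\psi')^T(y-y'),$$

where the second inequality uses (6.6). Hence $|\psi-\psi'|\le C|y-y'|$. Replacing the $y_i$ by the $e_i$ therefore changes the sum of interest by $O_p\{nM^{-r}(M^{-r}+n^{-1/2})\}=o_p(\sqrt n)$.

Form $V$ from the responses $e_i$, with $h$ a component of $\delta/(CM^{-r})$. By the inequality just proved, $V'$ is Lipschitz with constant $Cn$. For $u=M^{-r}$,

$$uV'(0)=\tfrac12\{V(u)-V(-u)\}+O(nM^{-2r}).$$

The difference $V(u)-V(-u)$ has mean zero by symmetry. Here $a\log n\to0$, so its variance is $o(n)$ by Lemma 6.5. Thus $uV'(0)=o_p(\sqrt n)$, as required. Finally, if $r>q/4$, one may take $M_n\asymp n^v$ with $1/(4r)<v<1/q$. ∎
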